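\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\epol}{\pi^{\mathrm{e}}}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}

\title{Off-Policy Evaluation under Batch Update Policy\\ without a Martingale Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{off-policy evaluation} (OPE), the value of one policy is estimated from the logs of another. For logs of a bandit algorithm that is updated in batches, Kato and Kaneko derived the asymptotic normality of a weighted estimator from a central limit theorem for vector martingales. This paper gives a one-page proof that invokes no central limit theorem and no law of large numbers. After one second-moment bound, the conditional characteristic function of each batch is a power of a single factor, and the batches are integrated out one by one. The original statement needs two corrections: the weights in the variance must be squared, and the variance, which is written as a constant but depends on the history, must be asymptotically nonrandom. We prove that neither correction can be avoided.
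\end{abstract}

\section{Introduction}
A bandit algorithm chooses its actions in light of earlier rewards, so its logs are not \emph{independent and identically distributed} (i.i.d.). This dependence is the main obstacle to confidence intervals in \emph{off-policy evaluation} (OPE). For algorithms that are updated a fixed number of times, \citet{KK20} introduced the \emph{batch-based adaptive augmented inverse probability weighting} (BA2IPW) estimator. Their main result is its asymptotic normality (their Theorem~2, restated for a general weight matrix as Theorem~4).

Proofs of such results mostly take one of three routes: (a) verifying the hypotheses of a martingale \emph{central limit theorem} (CLT) \citep{KK20,Hadad21,Cook23}; (b) comparing the experiment with a non-adaptive one \citep{LiOwen23}; (c) approximating it, stage by stage, by a Gaussian experiment \citep{Che23,NiuRen25}. This paper follows the third route. For the BA2IPW estimator, one bounded number per batch captures all of the dependence that matters, and the route shrinks to a Taylor expansion and the tower property.

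We make two contributions. First, we prove the theorem from L\'evy's continuity theorem and elementary estimates. Second, we determine exactly which data-generating processes satisfy its conclusion for all admissible weights, and we show that the proof covers every one of them.

\section{Problem Setting}
The model is that of \citet{KK20}.

\subsection{Data-Generating Process}
At period $t=1,\dots,T$, we observe a covariate $X_t$, an action $A_t\in\{1,\dots,K\}$, and a reward $Y_t$. The \emph{history} $\Omega_t$ consists of the observations up to period $t$. Fix positive numbers $r_1,\dots,r_M$ with sum $1$. The periods are cut at $0=t_0<\dots<t_M=T$, where $t_\tau-t_{\tau-1}=r_\tau T$, into \emph{batches} $\mathcal{B}_\tau=\{t_{\tau-1}+1,\dots,t_\tau\}$. For $t\in\mathcal{B}_\tau$, the data-generating process (DGP) is
\begin{equation*}
(X_t,A_t,Y_t)\mid\Omega_{t-1}\ \sim\ p(x)\,\pi_\tau(a\mid x,\Omega_{t_{\tau-1}})\,p(y\mid a,x),
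\end{equation*}
where $\pi_\tau$ is the known \emph{behavior policy}. Hence, given $\Omega_{t_{\tau-1}}$, the observations in batch $\tau$ are i.i.d. Limits are taken as $T\to\infty$.

\subsection{Off-Policy Evaluation}
Let $f^*(a,x)$ and $v^*(a,x)$ be the mean and variance of $p(y\mid a,x)$. For a fixed \emph{evaluation policy} $\epol(a\mid x)$, the target is
\[
\theta_0=\int\sum_{a=1}^K\epol(a\mid x)f^*(a,x)\,p(x)\,dx .
\]

\begin{assumption}\label{asm:overlap}
The ratios $\epol(a\mid x)/\pi_\tau(a\mid x,\Omega_{t_{\tau-1}})$ are bounded by a constant $C_1$, with $0/0=0$.
\end{assumption}

\begin{assumption}\label{asm:bounded}
The rewards are bounded in absolute value by a constant $C_2$.
\end{assumption}

\paragraph{Notations:} For a function $f(a,x)$, put $\bar f(x)=\sum_a\epol(a\mid x)f(a,x)$. For $t\in\mathcal{B}_\tau$, put $\rho_t=\epol(A_t\mid X_t)/\pi_\tau(A_t\mid X_t,\Omega_{t_{\tau-1}})$. The function $\hat f_{t-1}$ is an estimate of $f^*$ computed from $\Omega_{t-1}$.

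\subsection{Related Work}
\citet{KK20} stack the batches into an $M$-dimensional martingale and check three conditions of a vector martingale CLT, using uniform integrability and a law of large numbers. The shortest alternative we know is to compute conditional variances and apply the martingale CLT of \citet{Dvoretzky72}, as \citet{Cook23} do for sequential updates. That argument needs moment calculations like those in our Step~1, and then leaves the dependence to the cited theorem. Our Steps~2 and~3 replace that theorem, proof included, by three displayed formulas.

The individual devices below are known, and the contribution is that they suffice. Removing the estimation error of $\hat f_{t-1}$ by orthogonality is the sequential form of sample splitting \citep{Hadad21,KYM20}. \citet[Appendix~F]{KK20} use it for their doubly robust estimator, which we do not treat. Step~2 is the classical characteristic function computation for i.i.d.\ sums. The compensating exponential in Step~3 comes from proofs of the martingale CLT \citep[Section~35]{Billingsley95}, where it is applied at every period rather than once per batch.

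The closest arguments in structure are those that condition on earlier stages. \citet{ChenRao07} do so for two-phase sampling, and \citet{Che23} and \citet{NiuRen25} for adaptive experiments. The latter two papers identify history-dependent limit laws, and for this they impose regularity conditions on the update rule. We need no such condition. It is also known that bandit estimators can have non-normal limits when the policy does not concentrate \citep{Zhang20,Hadad21,NiuRen25,GuoXu26}. The example in Appendix~\ref{app:example} is an instance of that phenomenon.

\section{OPE under Batch Update Policy}
This section explains the idea of the proof, states the theorem, and compares it with the original statement.

\subsection{Strategy for the Proof}
The summands of the estimator depend on the past in two ways. The estimate $\hat f_{t-1}$ may change at every period, but its errors contribute uncorrelated terms that vanish in mean square. The behavior policy affects the limit, but it changes only $M-1$ times. Once $\hat f_{t-1}$ is replaced by $f^*$, each batch is therefore a conditionally i.i.d.\ sum of bounded terms. Its conditional characteristic function is Gaussian up to $O(T^{-1/2})$, \emph{uniformly in the history}. This uniformity lets us integrate out the batches from last to first.

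\subsection{Estimator for OPE}
Define the score and its batch averages by
\[
\phi_t(f)=\rho_t\{Y_t-f(A_t,X_t)\}+\bar f(X_t),\qquad
D_{T,\tau}=\frac{1}{r_\tau T}\sum_{t\in\mathcal{B}_\tau}\phi_t(\hat f_{t-1}).
\]
The BA2IPW estimator is $\widehat R_T=\sum_{\tau}w_{T,\tau}D_{T,\tau}$, where the weight vector $w_T\in\mathbb{R}^M$ may depend on all of the data. The variance associated with batch $\tau$ is
\begin{equation}\label{eq:var}
\sigma^2_{T,\tau}=\frac1{r_\tau}\int\left[\sum_{a=1}^K\frac{\epol(a\mid x)^2\,v^*(a,x)}{\pi_\tau(a\mid x,\Omega_{t_{\tau-1}})}+\big(\bar f^*(x)-\theta_0\big)^2\right]p(x)\,dx .
\end{equation}
\citet{KK20} denote this expression by $\sigma_\tau^2$. We keep the index $T$ because it is a function of $\Omega_{t_{\tau-1}}$.

\subsection{Asymptotic Properties}
The hypotheses below are those of the original theorem, except that the weights need not be positive.

\begin{theorem}[Limit Law of the BA2IPW Estimator]\label{thm:main}
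Let Assumptions~\ref{asm:overlap} and~\ref{asm:bounded} hold, and suppose that (i) $w_T\pto w$ for a constant vector $w$; (ii) $\sum_\tau w_{T,\tau}=1$; (iii) $\hat f_{t-1}(a,x)\pto f^*(a,x)$ for each $(a,x)$; (iv) $|\hat f_{t-1}|\le C_f$ for a constant $C_f$. Put
\[
S_T=\sqrt T\big(\widehat R_T-\theta_0\big),\qquad \sigma_T^2=\sum_{\tau=1}^M w_\tau^2\sigma_{T,\tau}^2 .
\]
Then
\begin{equation}\label{eq:main}
\E\exp\big(iuS_T+u^2\sigma_T^2/2\big)\to1\qquad\text{for every }u\in\mathbb{R}.
\end{equation}
In particular, $S_T\dto\N(0,\sigma^2)$ whenever $\sigma_T^2$ equals a constant $\sigma^2$ or converges to it in probability.
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The limit in (iii) is as $t\to\infty$, with $T\ge t$. We use it only along $t=\lceil sT\rceil$ for each fixed $s\in(0,1]$. No relation between the policies of different batches is required, and $\sigma^2=0$ is allowed.

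The statement differs from the printed one in two respects.

\begin{remark}[Squared Weights]
Theorem~2 of \citet{KK20} gives the variance as $\sum_\tau w_\tau\sigma_\tau^2$. This is a misprint: it fails already for i.i.d.\ data (Appendix~\ref{app:example}), and the matrix formula in their Theorem~4 gives $\sum_\tau w_\tau^2\sigma_\tau^2$.\footnote{Their Theorem~4 in turn moves the sum over actions outside the last square in \eqref{eq:var}. We follow their Theorem~2 on this point, and Step~1 of our proof verifies that form.}
\end{remark}

\begin{remark}[Constant Variance]
The original statement uses \eqref{eq:var} in the variance of a fixed normal law, and the original proof uses it as the constant limit of a sample second moment. Both thus treat it as nonrandom in the limit. This is automatic for policies fixed in advance, but it does not follow from the listed hypotheses. Appendix~\ref{app:example} gives a DGP that satisfies all of them and for which $S_T$ has a non-normal limit. Averaging \eqref{eq:var} over the history therefore cannot remove the condition. The same example shows that dividing $S_T$ by $\sigma_T$ cannot remove it either.
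\end{remark}

Making the condition explicit loses nothing, because the original conclusion implies it.

\begin{theorem}[Necessity of Constant Variances]\label{thm:nec}
Let Assumptions~\ref{asm:overlap} and~\ref{asm:bounded}, (iii), and (iv) hold. For constants $\sigma_1^2,\dots,\sigma_M^2\ge0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $S_T\dto\N(0,\sum_\tau w_\tau^2\sigma_\tau^2)$ for every sequence of positive weights satisfying (i) and (ii);
\item[(b)] $\sigma^2_{T,\tau}\pto\sigma_\tau^2$ for every $\tau$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:nec}. Statement (a) is the conclusion of \citet{KK20} with the misprint corrected. Thus, for every DGP for which that conclusion is true, Theorem~\ref{thm:main} proves it.

\subsection{Weight of the Estimator}
Theorem~\ref{thm:main} also contains the other forms of the result in \citet{KK20}. Assume (b) in this subsection.

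\paragraph{Matrix Weight:} Let $\hat W_T\pto W$ with $W$ positive definite, and let $\mathbf{1}$ be the vector of ones. Their generalized method of moments estimator has weights $w_T^\top=(\mathbf{1}^\top\hat W_T\mathbf{1})^{-1}\mathbf{1}^\top\hat W_T$. These may be negative, but they satisfy (i) and (ii). With $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_M^2)$, the limit is normal with variance
\[
w^\top\Sigma w=(\mathbf{1}^\top W\mathbf{1})^{-2}\,\mathbf{1}^\top W\Sigma W^\top\mathbf{1},
\]
which is their Theorem~4.

\paragraph{Efficient Weight:} If every $\sigma_\tau^2$ is positive, the Cauchy--Schwarz inequality gives $w^\top\Sigma w\ge(\sum_\tau\sigma_\tau^{-2})^{-1}$. Equality holds for their efficient weight $w_\tau\propto\sigma_\tau^{-2}$.

\section{Conclusion}
The asymptotic normality of the BA2IPW estimator follows from a second-moment bound, a Taylor expansion, and $M$ applications of the tower property. The martingale structure within a batch is used only to make cross terms vanish. Batching allows the policy to differ from batch to batch, but normality for all weights holds exactly when each batch variance is asymptotically nonrandom.

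\appendix

\section{Preliminaries}
We use bounded convergence: uniformly bounded random variables that tend to $0$ in probability also tend to $0$ in mean. We also use the inequalities
\begin{equation}\label{eq:elem}
\Big|e^{iz}-1-iz+\frac{z^2}{2}\Big|\le\frac{|z|^3}{6},\qquad
|e^{-y}-1+y|\le\frac{y^2}{2},\qquad
|\alpha^n-\beta^n|\le n|\alpha-\beta|,
\end{equation}
for real $z$, for $y\ge0$, and for complex $\alpha,\beta$ of modulus at most $1$.

\begin{proposition}[L\'evy's Continuity Theorem; \citealp{Billingsley95}, Sections~26 and~29]\label{prp:levy}
Random vectors in $\mathbb{R}^d$ satisfy $U_T\dto U$ if and only if $\E e^{iu^\top U_T}\to\E e^{iu^\top U}$ for every $u\in\mathbb{R}^d$.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Put $g_t=\hat f_{t-1}-f^*$, and write $\phi_t(\hat f_{t-1})-\theta_0=\xi_t+\delta_t$, where
\[
\xi_t=\rho_t\{Y_t-f^*(A_t,X_t)\}+\{\bar f^*(X_t)-\theta_0\},\qquad
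\delta_t=\bar g_t(X_t)-\rho_t\,g_t(A_t,X_t).
\]
By (ii), $S_T=w_T^\top(Z+\Delta)$, where $Z$ and $\Delta$ have coordinates
\[
Z_\tau=\frac{1}{r_\tau\sqrt T}\sum_{t\in\mathcal{B}_\tau}\xi_t,\qquad
\Delta_\tau=\frac{1}{r_\tau\sqrt T}\sum_{t\in\mathcal{B}_\tau}\delta_t .
\]

\subsection*{Step~1: Second Moments}
Let $t\in\mathcal{B}_\tau$. The first term of $\xi_t$ has mean zero given $(\Omega_{t-1},X_t,A_t)$, so it is conditionally orthogonal to the second. Given $\Omega_{t-1}$, both terms are centered, and their second moments are the two parts of the integral in \eqref{eq:var}. Hence
\begin{equation}\label{eq:moments}
\E[\xi_t\mid\Omega_{t-1}]=0,\qquad
\E[\xi_t^2\mid\Omega_{t-1}]=r_\tau\sigma_{T,\tau}^2,\qquad
|\xi_t|\le B:=2C_2(C_1+1).
\end{equation}
In particular $\sigma_{T,\tau}^2\le B^2/r_\tau$. The $\xi_t$ are uncorrelated, so $\E Z_\tau^2\le B^2/r_\tau$ as well.

Given $(\Omega_{t-1},X_t)$, the variable $\rho_tg_t(A_t,X_t)$ has mean $\bar g_t(X_t)$. Thus the $\delta_t$ are also centered and uncorrelated, and $\E\delta_t^2\le\E[\rho_t^2g_t(A_t,X_t)^2]\le C_1^2\sum_a\E[g_t(a,X_t)^2]$. Since $X_t$ is independent of $\Omega_{t-1}$,
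\[
\E\Delta_\tau^2=\frac{1}{r_\tau^2T}\sum_{t\in\mathcal{B}_\tau}\E\delta_t^2
\le\frac{C_1^2}{r_\tau^2}\sum_{a=1}^K\int_0^1\!\!\int\E\big[g_{\lceil sT\rceil}(a,x)^2\big]\,p(x)\,dx\,ds\to0
\]
by (iii), (iv), and bounded convergence. Together with (i), this gives
\begin{equation}\label{eq:reduce}
S_T-w^\top Z=(w_T-w)^\top Z+w_T^\top\Delta\pto0 .
\end{equation}

\subsection*{Step~2: One Batch}
Fix $u\in\mathbb{R}$ and put $n=r_\tau T$. Given $\Omega_{t_{\tau-1}}$, the variable $Z_\tau$ is a sum of $n$ i.i.d.\ terms. By \eqref{eq:moments}, each has mean $0$, variance $\sigma_{T,\tau}^2/n$, and absolute value at most $B/(r_\tau\sqrt T)$. By the first two inequalities in \eqref{eq:elem}, their conditional characteristic function at $u$ is
\[
1-\frac{u^2\sigma_{T,\tau}^2}{2n}+O(T^{-3/2})
=\exp\Big(-\frac{u^2\sigma_{T,\tau}^2}{2n}\Big)+O(T^{-3/2}).
\]
Taking $n$-th powers and using the third inequality, we obtain
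\begin{equation}\label{eq:batch}
\E\big[e^{iuZ_\tau}\mid\Omega_{t_{\tau-1}}\big]=e^{-u^2\sigma_{T,\tau}^2/2}+O(T^{-1/2}).
\end{equation}
The implied constants depend only on $u$, $B$, and $r_\tau$, and not on the history.

\subsection*{Step~3: All Batches}
Put $L_\tau=\exp(iuw_\tau Z_\tau+u^2w_\tau^2\sigma_{T,\tau}^2/2)$. This is a function of $\Omega_{t_\tau}$, and it is bounded uniformly in $T$. Since $\sigma^2_{T,\tau}$ is a bounded function of $\Omega_{t_{\tau-1}}$, formula \eqref{eq:batch} at $uw_\tau$ gives $\E[L_\tau\mid\Omega_{t_{\tau-1}}]=1+O(T^{-1/2})$. By the tower property,
\[
\E[L_1\cdots L_M]=\E[L_1\cdots L_{M-1}]+O(T^{-1/2})=\dots=1+O(T^{-1/2}).
\]
The left side is $\E\exp(iuw^\top Z+u^2\sigma_T^2/2)$. By \eqref{eq:reduce} and bounded convergence, we may replace $w^\top Z$ by $S_T$, which proves \eqref{eq:main}. If $\sigma_T^2\pto\sigma^2$, we may likewise replace $\sigma_T^2$ by $\sigma^2$. Then $\E e^{iuS_T}\to e^{-u^2\sigma^2/2}$, and Proposition~\ref{prp:levy} gives $S_T\dto\N(0,\sigma^2)$. \qed

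\section{Necessity of the Corrections}
Nothing in this appendix is needed for the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:nec}}\label{app:nec}
Theorem~\ref{thm:main} shows that (b) implies (a). Conversely, assume (a), fix $\tau$, and choose deterministic positive weights with sum $1$ that converge to the $\tau$-th unit vector. By \eqref{eq:reduce} and \eqref{eq:batch},
\[
\E e^{-u^2\sigma_{T,\tau}^2/2}=\E e^{iuS_T}+o(1)\to e^{-u^2\sigma_\tau^2/2}.
\]
The cases $u^2=2$ and $u^2=4$ give $\E\big[(e^{-\sigma_{T,\tau}^2}-e^{-\sigma_\tau^2})^2\big]\to0$. Hence $\sigma_{T,\tau}^2\pto\sigma_\tau^2$. \qed

\subsection{Two Examples}\label{app:example}
Take two actions, no covariate, two batches of equal size, and $w_T=(1/2,1/2)^\top$. Let the reward of each action be uniform on $\{-1,1\}$, and set $\epol(1)=1$, $\pi_1(1)=1/2$, and $\hat f_{t-1}=f^*=0$. Then
\[
\theta_0=0,\qquad \sigma_{T,\tau}^2=2/\pi_\tau(1),\qquad S_T=(Z_1+Z_2)/2 .
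\]
Both choices of $\pi_2$ below satisfy all the listed hypotheses of the original theorem, with $C_1=8$ and $C_2=1$.

\paragraph{Squared Weights:} Let $\pi_2(1)=1/2$, so that the data are i.i.d. Then $S_T\dto\N(0,2)$, whereas $\sum_\tau w_\tau\sigma_{T,\tau}^2=4$.

\paragraph{Constant Variance:} Let $\pi_2(1)=1/2$ if $Z_1\ge0$, and $\pi_2(1)=1/8$ otherwise. That is, action $1$ is chosen less often when its total reward in the first batch is negative. Then $\sigma_{T,2}=2h(Z_1/2)$, where $h=1$ on $[0,\infty)$ and $h=2$ on $(-\infty,0)$.

Let $G_1,G_2$ be independent standard normal variables. Formula \eqref{eq:batch} for the first batch gives $Z_1/2\dto G_1$. For the second batch it gives
\[
\E e^{i(u_1Z_1+u_2Z_2)/2}
=\E e^{iu_1Z_1/2-u_2^2h(Z_1/2)^2/2}+o(1)
\to\E e^{iu_1G_1-u_2^2h(G_1)^2/2},
\]
because the middle integrand is a bounded function of $Z_1/2$ that is continuous except at $0$. By Proposition~\ref{prp:levy}, $(Z_1/2,Z_2/2)\dto(G_1,h(G_1)G_2)$. Since $h$ is almost surely continuous at $G_1$, the continuous mapping theorem yields
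\[
S_T\dto G_1+h(G_1)G_2,\qquad
\frac{S_T}{\sigma_T}\dto\frac{G_1+h(G_1)G_2}{\sqrt{1+h(G_1)^2}} .
\]
The first limit has mean $0$ and third moment $3\E[G_1h(G_1)^2]=-9/\sqrt{2\pi}$, so it is not normal. The second has mean $(2^{-1/2}-5^{-1/2})/\sqrt{2\pi}\neq0$, so it is not $\N(0,1)$.

\end{document}
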